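# On selecting a locally maximum volume sub-matrix and the exact ratio of Greedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $k$ columns of maximum volume is NP-hard, so rank revealing algorithms aim for a *local* maximum, which no exchange of one column improves. It has been known since 1985 that, for $k\times n$ matrices, this goal can be met up to a factor $\mu>1$ in time polynomial in the input size and $1/\log\mu$. We show that the exact problem is PLS-complete, even for $k\times n$ matrices of zeros and ones with at most three ones per column. With two ones per column, such instances are easy. The problem remains PLS-hard for $\mu=1+2^{-k^{\epsilon}}$, and it is P-hard for $\mu=1+k^{-\epsilon}$. Unconditionally, the exact exchange algorithm can need $2^{\Omega(k^{1/3})}$ steps under every pivot rule. On rational matrices this happens even when it starts from the Greedy solution. We also determine the worst-case approximation ratio of Greedy for every $k$. It is $1/D(k)$, where $D(k)$ is the largest determinant of a $k\times k$ sign matrix. The ratio $1/2^{k-1}$ conjectured by Çivril and Magdon-Ismail is therefore correct precisely when $k\le3$.

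*Keywords:* Subset selection, local maximum volume, rank revealing factorization, PLS-completeness, maximal determinant

## 1. Introduction

Suppose that four columns of large volume are to be chosen from

$$A=\Delta\,[\,I\;\;\,0.9H\,],\qquad \Delta=\mathrm{diag}(1,10^{-1},10^{-2},10^{-3}),\qquad H=\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix}.$$

The usual procedure has two phases. The first, Greedy, repeatedly takes the column farthest from the span of those already taken. Here it returns the first four columns. The second phase exchanges one column at a time for as long as the volume grows. Here it stops at once, since every exchange multiplies the volume by $0.9$. Yet the last four columns have $16\cdot0.9^4>10$ times the volume of the first four.

The example raises a question about each phase:

(i) Can a set of columns that no exchange improves always be found efficiently?

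(ii) Exactly how far from the maximum volume can Greedy be?

We answer both, after recalling where they come from.

### 1.1. Local maximum volume and rank revealing factorizations

Çivril and Magdon-Ismail [4] proved that MAX-VOL, the problem of selecting $k$ columns of maximum volume, is NP-hard. It is hard to approximate within $2^{-ck}$ for some $c>0$ [5, 7], and many other selection criteria are NP-hard as well [11]. Numerical linear algebra avoids this obstacle by asking for less.

**Definition 1** ([20]). Let $\mu\ge1$. A set $S$ of $k$ linearly independent columns is a *local $\mu$-maximum* if exchanging one column of $S$ for a column outside $S$ never multiplies the volume by more than $\mu$. For $\mu=1$ we call $S$ a *local maximum*.

**Theorem 2** ([20]). *Let $A\in\mathbb R^{n\times n}$ and $1\le k<n$. Suppose that the first $k$ columns of $A\Pi=QR$ are a local $\mu$-maximum, and put $p=\sqrt{1+\mu^2k(n-k)}$. Then the diagonal blocks of $R$ satisfy $\sigma_k(R_{11})\ge\sigma_k(A)/p$ and $\sigma_1(R_{22})\le p\,\sigma_{k+1}(A)$.*

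The same condition drives the strong rank revealing QR factorization of Gu and Eisenstat [10]. Its role in pivoting is examined in [6]. When $A$ has exactly $k$ rows, a local maximum is a basis in which every column has coefficients in $[-1,1]$. Such a basis is called a dominant sub-matrix in cross approximation [9] and a barycentric spanner in online learning [1].

A local maximum always exists, since a global maximum is one. The standard guarantee for finding one needs $\mu>1$.

**Theorem 3** (Knuth [15]). *For a $k\times n$ matrix of rank $k$ and $\mu>1$, a local $\mu$-maximum can be found with a number of operations polynomial in $n$ and $1/\log\mu$.*

The analyses in [1, 10, 20] use a tolerance in the same way. To our knowledge, it has not been determined whether the tolerance is necessary. The NP-hardness of MAX-VOL does not decide this.

### 1.2. Greedy column selection

Greedy is the pivoting rule of Businger and Golub [3]. Çivril and Magdon-Ismail bounded its performance from both sides.

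**Theorem 4** ([4]). *The worst-case ratio of the Greedy volume to the maximum volume lies between $1/k!$ and $1/2^{k-1}$.*

They conjectured that $1/2^{k-1}$ is the true value. For the related largest simplex problem, greedy-type algorithms lose a factor of at most $O(k)^{k/2}$ [14, 19]. Di Summa, Eisenbrand, Faenza and Moldenhauer [7] studied Greedy after ellipsoidal rounding, with $k$ equal to the dimension, and found a worst-case loss of $\Theta(\log k)^{k/2}$. Their lower bound already rules out the conjecture for large $k$, but leaves the ratio of Greedy itself undetermined. Bounds that depend on the singular values appear in [12], and selection of blocks of columns is studied in [2]. By convex programming, Nikolov [18] obtained the ratio $e^{-k/2}$ for MAX-VOL.

### 1.3. Our contributions

Our main result is that the local problem, like the global one, is complete for its natural complexity class.

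(i) Finding a local maximum is PLS-complete, even for $0/1$ matrices with at most three ones per column (Theorem 6).

(ii) For every fixed $\epsilon>0$, finding a local $\mu$-maximum is PLS-hard for $\mu=1+2^{-k^\epsilon}$ and P-hard for $\mu=1+k^{-\epsilon}$ (Theorem 12).

(iii) The exchange algorithm with $\mu=1$ can need $2^{\Omega(k^{1/3})}$ steps, whatever its pivot rule. On rational matrices this holds even from the Greedy solution (Theorem 13).

Thus, unless every problem in PLS can be solved in polynomial time, the tolerance in Theorem 3 cannot be removed. Nor can the running time be made polynomial in $\log(1/(\mu-1))$. The hard matrices in (i) contain no large numbers. This contrasts with local search for maximum cut, which is easy when the weights are small.

We then turn to Greedy. Let $D(k)$ be the largest determinant of a $k\times k$ matrix with entries $\pm1$.

(iv) The worst-case ratio of Greedy is exactly $1/D(k)$, and following it by exchanges does not change this (Theorems 15 and 16).

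(v) If the columns have unit norm and some $k$ of them attain a target volume $2^{-\Omega(k)}$, then Greedy attains it with $\Omega(k)$ columns (Theorem 18). The bound in [4] is $\Omega(k/\log k)$.

The hardness results concern tolerances tending to $1$. They do not affect the use of a fixed tolerance such as $\mu=2$. We also do not improve the factor in Theorem 2 or the best approximation ratio for MAX-VOL.

### 1.4. Preliminaries and notation

If the columns in $S$ form the matrix $C$, then $\mathrm{Vol}(S)=\sqrt{\det C^TC}$. We write $d(w,S)$ for the distance from $w$ to the span of $S$.

When $A$ has $k$ rows, we call a set of $k$ independent columns a *basis*. Its volume is $|\det C|$. For a basis $S$ and a column $c\notin S$, there is a unique vector $\lambda$ supported on $S\cup\{c\}$ with $A\lambda=0$ and $\lambda_c=1$. We call it the *dependency* of $c$ on $S$. By Cramer's rule,

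$$\mathrm{Vol}(S-e+c)=|\lambda_e|\,\mathrm{Vol}(S)\qquad(e\in S).\tag{1}$$

The class PLS [13] consists of the local search problems in which one can, in polynomial time, produce a feasible solution, evaluate a solution, and find a better neighbor when there is one. A PLS-reduction maps instances forward and local optima backward, both in polynomial time.

A *flip* of $x\in\{0,1\}^N$ changes one coordinate. For a graph with nonnegative integer edge weights $w_{ab}$, let

$$\mathrm{cut}(x)=\sum_{a<b}w_{ab}(x_a+x_b-2x_ax_b).\tag{2}$$

**Theorem 5** (Schäffer and Yannakakis [21]). *Finding an $x$ for which no flip increases $\mathrm{cut}(x)$ is PLS-complete when the weights are written in binary. It is P-complete for unweighted graphs.*

### 1.5. Organization of the paper

Section 2 contains the reduction and its consequences. Section 3 determines the ratio of Greedy and treats the problem with a target volume. Section 4 lists open questions.

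## 2. Hardness of finding a local maximum volume

We study the following search problem.

Problem: **LOCAL-VOL**
Instance: An integer $k$ and a matrix $A\in\mathbb Q^{m\times n}$ of rank at least $k$.
Task: Find $k$ columns that form a local maximum.

**Theorem 6.** *LOCAL-VOL is PLS-complete. This holds even when $m=k$ and $A$ is a $0/1$ matrix with at most three ones in each column.*

We prove the theorem by reproducing an arbitrary quadratic function in the volumes of the bases of a matrix. Fix

$$f(x)=\sum_a h_ax_a+\sum_{a<b}q_{ab}x_ax_b,\qquad x\in\{0,1\}^N,$$

with $s$ nonzero coefficients, all integers of absolute value at most $R$, where $R\ge2$. Let $\eta=2^{-L}$ for an even integer $L$ chosen below. Define an $N\times N$ matrix $K$ by

$$K_{aa}=\eta^2h_a,\qquad K_{ab}=-\eta\,q_{ab},\quad K_{ba}=\eta\quad(a<b,\ q_{ab}\ne0),$$

with all other entries zero. For small $\eta$, the determinant of $I+K\,\mathrm{diag}(x)$ is close to $1+\eta^2f(x)$.

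Two tasks remain. We must generate $K$ from zeros and ones. For this we count paths by a determinant, an idea of Valiant [22]. We must also ensure that the columns added for this purpose create no unwanted local maxima.

### 2.1. The reduction

We use a directed graph with *terminals* $1,\dots,N$. Its other nodes are called *inner*. A *route* from $a$ to $b$ is a directed walk of positive length from terminal $a$ to terminal $b$ whose intermediate nodes are inner. We allow $a=b$.

**Lemma 7.** *In polynomial time one can construct an even integer $L=O(\log NR)$ with $2^L\ge12(NR)^3$, and a loopless directed graph on $O(N+s\log^2NR)$ nodes, with the following properties.*

(a) *The inner nodes induce an acyclic graph. All in-degrees and out-degrees are at most two, and each terminal has out-degree one.*

(b) *If a node has in-degree two, both its predecessors are inner nodes of in-degree one.*

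(c) *For all terminals $a,b$, we have $K_{ba}=-\sum_P(-1/2)^{|P|}$, where $P$ ranges over the routes from $a$ to $b$ and $|P|$ is the number of arcs.*

**Proof.** A nonzero entry $K_{ba}$ has the form $z2^{-\ell}$ with $\ell\in\{L,2L\}$ and $|z|\le R$. Since $\ell$ is even, it equals $-M(-1/2)^{\ell'}$, where

$$(M,\ell')=\begin{cases}(|z|,\ \ell)&\text{if }z<0,\\(2z,\ \ell+1)&\text{if }z>0.\end{cases}$$

It therefore suffices to create exactly $M$ routes from $a$ to $b$, all of length $\ell'$. Note that $M$ does not depend on $L$.

A *diamond* consists of two internally disjoint paths of length two with the same endpoints. For each power $2^j$ in the binary expansion of $M$, create a *branch* from $a$ to $b$ on new inner nodes. It consists of one arc followed by $j$ diamonds in series, so it has $2^j$ paths, all of the same length.

Join each terminal $a$ by one arc to the root of a balanced binary out-tree whose leaves are the first nodes of the branches from $a$. If there are no such branches, the tree is a single node. Likewise, make the last nodes of the branches to $b$, if there are any, the leaves of a balanced binary in-tree, and join its root to $b$. This gives (a). Subdivide every arc once to obtain (b).

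All routes through a given branch now have the same length, which is at most some $L_0=O(\log NR)$. Let $L$ be the least even integer with $L\ge L_0$ and $2^L\ge12(NR)^3$. Subdivide the first arc of each branch further, until its routes have the required length $\ell'$. This gives (c) and preserves (a) and (b). There are $O(s\log R)$ branches, each with $O(L)$ nodes. □

We now define $A$. Each node $v$ has three rows $(v,1),(v,2),(v,3)$, so $k$ is three times the number of nodes. The node also has three *slots*, which initially hold the columns

$$e_{v,1}+e_{v,2},\qquad e_{v,1}+e_{v,3},\qquad e_{v,2}+e_{v,3}.\tag{3}$$

Assign the first arc leaving a node to its first slot, and the second arc, if there is one, to its second slot. The column to which $u\to v$ is assigned receives an additional $1$ in row $(v,1)$. We call it the *carrier* of the arc. In the first slot of each terminal, keep both the carrier and the original column. Every other slot holds one column.

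The result is a $k\times(k+N)$ matrix of zeros and ones, with at most three ones per column. For $x\in\{0,1\}^N$, let $S_x$ contain one column from each slot, using the carrier at terminal $a$ exactly when $x_a=1$.

**Lemma 8.** *For every $x$,*

$$2^{-k/3}\,\mathrm{Vol}(S_x)=1+\eta^2\big(f(x)+\rho(x)\big),\qquad|\rho(x)|\le\tfrac14,$$

*and this number lies in $[3/4,5/4]$.*

**Proof.** The matrix of $S_x$ is $G+EF$, with the following notation. The matrix $G$ is block diagonal with the columns (3). The matrix $E$ has one column $e_{v,1}$ for each node $v$. The entry $F_{v,e}$ is $1$ if the column $e\in S_x$ carries an arc into $v$, and is $0$ otherwise.

Each block of $G$ has determinant $\pm2$. The vector $G^{-1}e_{u,1}$ has entries $\frac12,\frac12,-\frac12$ in the slots of $u$ and is zero elsewhere. Only the first two slots carry arcs, so $FG^{-1}E=\frac12B$, where $B_{vu}=1$ if $S_x$ contains a carrier of $u\to v$, and $B_{vu}=0$ otherwise. Hence

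$$\mathrm{Vol}(S_x)=2^{k/3}\,\big|\det(I+\tfrac12B)\big|.$$

By Lemma 7(a), the block of $B$ on the inner nodes is nilpotent. The corresponding block of $I+\frac12B$ thus has determinant one, and its inverse is a finite geometric series that sums over inner paths. By Lemma 7(c), its Schur complement is $I+K\,\mathrm{diag}(x)$. With $X=\{a:x_a=1\}$, expansion in principal minors gives

$$\det(I+\tfrac12B)=\sum_{Y\subseteq X}\det K_{YY}=1+\eta^2f(x)+\sum_{\substack{a,b\in X\\a<b}}K_{aa}K_{bb}+\sum_{\substack{Y\subseteq X\\|Y|\ge3}}\det K_{YY}.$$

Put $\theta=NR\eta\le1/12$. The first sum on the right has absolute value at most $N^2R^2\eta^4\le\theta^3$. Every entry of $K$ has absolute value at most $\eta R$, so the sets $Y$ of size $j$ contribute at most $\binom Nj j!\,(\eta R)^j\le\theta^j$. The total error is therefore at most

$$3\theta^3=3(NR)^3\eta^3\le\eta^2/4.$$

Finally, $|f(x)|\le N^2R$, so the determinant differs from $1$ by at most $2\theta^2<1/4$. □

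To control the other bases, we examine linear dependencies among the columns. Suppose $A\lambda=0$. For a node $v$, let $\Lambda_1,\Lambda_2,\Lambda_3$ be the sums of $\lambda$ over its three slots. Let $\phi_v$ be the sum of $\lambda$ over the carriers of the arcs entering $v$. The three rows of $v$ read

$$\Lambda_1+\Lambda_2+\phi_v=0,\qquad\Lambda_1+\Lambda_3=0,\qquad\Lambda_2+\Lambda_3=0.$$

Consequently

$$|\Lambda_1|=|\Lambda_2|=|\Lambda_3|=|\phi_v|/2.\tag{4}$$

**Lemma 9.** *Every basis that is not of the form $S_x$ has an exchange that at least doubles its volume.*

**Proof.** Such a basis $S$ has $k$ columns but does not take one from each of the $k$ slots. So it misses some slot, say at node $v$. Let $c$ be a column in that slot, and let $\lambda$ be its dependency on $S$. The sum of $\lambda$ over the slot is $1$, so $|\phi_v|=2$ by (4). In particular, some arc enters $v$.

If $v$ has in-degree one, the carrier $e$ of that arc has $|\lambda_e|=2$.

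If $v$ has in-degree two, the carrier of some arc $u\to v$ has a coefficient of absolute value at least $1$. By Lemma 7(b), $u$ is inner, so this carrier is alone in its slot. Then (4) gives $|\phi_u|\ge2$. Since $u$ has in-degree one, the carrier $e$ of the arc entering $u$ has $|\lambda_e|\ge2$.

In both cases $e\ne c$, because $\lambda_c=1$. Thus $e\in S$, and (1) completes the proof. □

The next lemma shows that an improving exchange cannot leave the family $\{S_x\}$.

**Lemma 10.** *An exchange applied to $S_x$ either produces $S_y$ for a flip $y$ of $x$, or multiplies the volume by at most $5/6$.*

**Proof.** A column $c\notin S_x$ shares its slot with a column $c'\in S_x$, and exchanging these two is a flip. Let $\lambda$ be the dependency of $c$ on $S_x$. By (1) and Lemma 8, $|\lambda_{c'}|\le5/3$.

Let $e\in S_x\setminus\{c'\}$ belong to node $v$. No other column in its slot has a nonzero coefficient, so $|\lambda_e|=|\phi_v|/2$. If $v$ has in-degree at most one, this is at most $\|\lambda\|_\infty/2$. If $v$ has in-degree two, the bound just proved applies to both entering carriers, by Lemma 7(b). Again $|\lambda_e|\le\|\lambda\|_\infty/2$.

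The largest coefficient is therefore attained at $c$ or $c'$. Hence $\|\lambda\|_\infty\le5/3$ and $|\lambda_e|\le5/6$. □

**Lemma 11.** *If $f(y)>f(x)$, then $\mathrm{Vol}(S_y)>(1+\eta^2/3)\,\mathrm{Vol}(S_x)$. For $1\le\mu\le1+\eta^2/3$, every local $\mu$-maximum of $A$ has the form $S_x$, where no flip of $x$ increases $f$.*

**Proof.** The function $f$ is integer valued. By Lemma 8, the two normalized volumes differ by at least $\eta^2/2$, and the smaller is at most $5/4$. Their ratio is thus at least $1+2\eta^2/5$. The second statement follows from the first and Lemma 9. □

**Proof of Theorem 6.** Gaussian elimination finds $k$ independent columns. Squared volumes can be computed exactly in polynomial time, and each set has $k(n-k)$ possible exchanges. So LOCAL-VOL is in PLS.

Apply the construction to the function (2). Its size is polynomial in $N$ and $\log R$. By Lemma 11, every local maximum of $A$ yields a cut that no flip improves. Theorem 5 gives the result. □

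### 2.2. Small tolerances and the exchange algorithm

The gap in Lemma 11 also gives hardness for $\mu>1$.

**Theorem 12.** *Fix $\epsilon>0$. For the matrices of Theorem 6, finding a local $\mu$-maximum is*

(i) *PLS-hard if $\mu=1+2^{-k^\epsilon}$;*

(ii) *P-hard if $\mu=1+k^{-\epsilon}$.*

**Proof.** Replace $A$ by $A\oplus I_t$, increasing $k$ by $t$. Every basis contains the $t$ new columns, so Lemma 11 still applies.

For (i), pad until $k^\epsilon\ge2L+2$. The size remains polynomial, and $\mu\le1+\eta^2/4$.

For (ii), start from an unweighted graph. Then $R=O(N)$, so $1/\eta$ is polynomial in $N$. Polynomial padding achieves $k^{-\epsilon}\le\eta^2/3$. All numbers in the construction have $O(\log N)$ bits, and both the construction and the recovery of $x$ take logarithmic space. Apply the second part of Theorem 5. □

For algorithms that proceed by improving exchanges, no complexity assumption is needed.

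**Theorem 13.** *For every $r\ge1$ there is a $k\times n$ matrix as in Theorem 6, with $n=O(r^3)$, and a basis from which there is only one maximal sequence of volume-increasing exchanges. This sequence has at least $3^r$ steps, each gaining a factor of at least $1+2^{-O(r)}$.*

*After left multiplication by a nonsingular rational matrix of polynomial bit size, Greedy returns the second basis of this sequence.*

**Proof.** We need a quadratic function with a long forced ascent. Such functions are known [17, 21], and we follow the construction of Michel and Scott [16]. We verify it here because we also need every flip to change the value.

The variables are signs, arranged in levels. Level $0$ has one variable, denoted by both $p^0_1$ and $p^0_8$. For $1\le i\le r$, level $i$ has variables $p^i_1,\dots,p^i_8$. With $(\omega_1,\dots,\omega_7)=(7,5,5,3,3,1,1)$, let

$$g=8^{r+1}p_1^r+\sum_{i=1}^r\Big(8^i\sum_{j=1}^7\omega_jp^i_jp^i_{j+1}+8^i(p^i_2-p^i_4+p^i_6)\,p_1^{i-1}+(p^i_3-p^i_5+p^i_7)\,p_8^{i-1}\Big).$$

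Define the *signal* of level $i<r$ as the sign of the odd number $p_2^{i+1}-p_4^{i+1}+p_6^{i+1}$. The signal of level $r$ is $+1$. When all other variables are fixed, each variable has a strictly preferred value:

- The variable $p_1^i$ prefers the signal of its level. This follows from $8^{i+1}>7\cdot8^i$ for $i\ge1$, and from $8>3$ for $i=0$.
- For $i\ge1$ and $j=2,4,6,8$, the variable $p^i_j$ prefers the value of $p^i_{j-1}$. The respective inequalities are $7>5+1$, $5>3+1$, $3>1+1$ and $8^i>3$.
- For $j=3,5,7$, the variable $p^i_j$ prefers the common value of $p^i_{j-1}$ and $p^i_{j+1}$ if they agree. Otherwise it prefers $p_8^{i-1}$, $-p_8^{i-1}$ and $p_8^{i-1}$, respectively.

In particular, no flip leaves $g$ unchanged. Also, if all variables on levels $0,\dots,i$ equal the signal of level $i$, none of their flips improves $g$.

Suppose instead that they all equal $-\sigma$ while the signal of level $i$ is held at $\sigma$. We claim that exactly one of their flips is improving at each moment until they all equal $\sigma$, and that $p_8^i$ changes only in the last step. This is clear for $i=0$. For $i\ge1$, the preferences and the induction hypothesis force the following order.

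1. The variables $p_1^i,p_2^i$ flip, and the signal of level $i-1$ becomes $\sigma$. The lower levels change to $\sigma$ while $p_3^i$ waits.
2. The variables $p_3^i,p_4^i$ flip, and that signal becomes $-\sigma$. The lower levels change to $-\sigma$ while $p_5^i$ waits.
3. The variables $p_5^i,p_6^i$ flip, and that signal becomes $\sigma$. The lower levels change to $\sigma$ while $p_7^i$ waits.
4. The variables $p_7^i,p_8^i$ flip.

This proves the claim. The number of steps satisfies $T_0=1$ and $T_i=3T_{i-1}+8$, so $T_r\ge3^r$.

Substitute $p=2x-1$ and drop the constant term to obtain $f$. Then $N$, $s$ and $\log R$ are all $O(r)$, so $n=O(r^3)$ and $\eta\ge2^{-O(r)}$. By Lemmas 10 and 11, the improving exchanges at $S_x$ are exactly the improving flips at $x$. Starting at $S_0$, where $0$ is the zero vector, proves the first part.

For the second part, let $C$ be the matrix of $S_0$ and put $Z=C^{-1}A$. The columns of $S_0$ become an identity matrix. By (1), the absolute values of the remaining entries are the exchange ratios at $S_0$. One of them lies in $(1,5/3]$, and all the others are less than $1$. They are fractions with denominator $|\det C|\le2^k$, so those less than $1$ are at most $1-\delta$, where $\delta=2^{-k}$.

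Order the columns of $C$ so that the large entry lies in the last row of $Z$, and multiply row $j$ by $\delta^{j-1}$. These operations multiply the volumes of all bases by the same number. Suppose Greedy has chosen the first $j-1$ identity columns, with $j<k$. The next identity column is at squared distance $\delta^{2j-2}$ from their span, and the later ones are closer. Every other column is at squared distance at most

$$\delta^{2j-2}\Big((1-\delta)^2+\frac{3\delta^2}{1-\delta^2}\Big)<\delta^{2j-2}.$$

Thus Greedy takes the first $k-1$ identity columns. In its last step it takes the column containing the large entry. The result is $S_0$ after its unique improving exchange. □

**Remark 14.** Three ones per column cannot be reduced to two in Theorem 6, unless PLS is solvable in polynomial time. Consider a nonsingular $k\times k$ matrix of zeros and ones with at most two ones per column. Repeatedly expand its determinant along a row or column with a single one. What remains is the incidence matrix of disjoint cycles, which must all be odd. The determinant is therefore $\pm2^j$ with $j\le k/3$. So the exchange algorithm stops within $k/3$ steps.

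## 3. The exact approximation ratio of Greedy

We now consider the first phase, for an arbitrary matrix $A\in\mathbb R^{m\times n}$ of rank at least $k$.

**Algorithm 1: Greedy**

> $V_0\leftarrow\emptyset$
> **for** $j=1,\dots,k$ **do**
> &emsp;choose a column $v_j$ maximizing $d(v_j,V_{j-1})$
> &emsp;$V_j\leftarrow V_{j-1}\cup\{v_j\}$
> **end for**

Write $d_j=d(v_j,V_{j-1})$, so that $\mathrm{Vol}(V_k)=d_1\cdots d_k$. The determinant is affine in each entry. Hence $D(k)$ is also the largest absolute determinant of a $k\times k$ matrix with entries in $[-1,1]$.

### 3.1. Approximation ratio of Greedy

The analysis in [4] compares Greedy with an optimal solution one step at a time. We compare all steps at once, using a suitable orthonormal basis for the span of the optimal solution.

**Theorem 15.** *For every set $W$ of $k$ columns, $\mathrm{Vol}(V_k)\ge\mathrm{Vol}(W)/D(k)$.*

**Proof.** We may assume that $W=\{w_1,\dots,w_k\}$ spans a space $U$ of dimension $k$. For $j=k,k-1,\dots,1$, choose a unit vector $u_j\in U$ orthogonal to $v_1,\dots,v_{j-1}$ and to $u_{j+1},\dots,u_k$. These are only $k-1$ linear conditions, so the choice is possible. The vectors $u_j$ form an orthonormal basis of $U$.

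Since $u_j$ is orthogonal to $V_{j-1}$, the Greedy rule gives

$$|\langle w_i,u_j\rangle|\le d(w_i,V_{j-1})\le d_j.$$

The matrix with entries $\langle w_i,u_j\rangle/d_j$ therefore has absolute determinant at most $D(k)$. That absolute determinant is $\mathrm{Vol}(W)/\mathrm{Vol}(V_k)$. □

### 3.2. A matching lower bound

We use a sign matrix with geometrically scaled rows. Scaled Hadamard matrices serve a similar purpose in [7].

**Theorem 16.** *For every $k$ and $\epsilon>0$ there is a $k\times2k$ matrix on which Greedy meets no ties and returns a local maximum, while some $k$ columns $W$ satisfy*

$$\mathrm{Vol}(W)\ge(1-\epsilon)\,D(k)\,\mathrm{Vol}(V_k).$$

*The same inequality can be attained with unit norm columns, if Greedy breaks the initial tie in favor of the first column.*

**Proof.** Let $H$ be a sign matrix with $|\det H|=D(k)$. After changing the signs of columns, we may assume that its first row consists of ones. For $0<\delta\le1/2$, put

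$$A=\Delta\,[\,I\;\;\,(1-\delta)H\,],\qquad\Delta=\mathrm{diag}(1,\delta,\dots,\delta^{k-1}).$$

Suppose Greedy has taken the first $j-1$ columns. Column $j$ is at distance $\delta^{j-1}$ from their span, and columns $j+1,\dots,k$ are at distance at most $\delta^j$. Each of the last $k$ columns is at distance at most

$$\delta^{j-1}\frac{1-\delta}{\sqrt{1-\delta^2}}=\delta^{j-1}\sqrt{\frac{1-\delta}{1+\delta}}.\tag{5}$$

So Greedy takes the first $k$ columns, without ties. By (1), every exchange multiplies their volume by $1-\delta$. The last $k$ columns have $(1-\delta)^kD(k)$ times their volume, which suffices for small $\delta$.

For the second statement, replace the first row of $A$ by ones and normalize the columns. Let Greedy begin with the first column, which is $e_1$. At step $j\ge2$, column $j$ is at distance at least $\delta^{j-1}/\sqrt{1+\delta^2}$ from the span of its predecessors. This exceeds both $\delta^j$ and (5), which still bound the other distances. Greedy again takes the first $k$ columns. All normalizing factors tend to $1$ as $\delta\to0$, so the ratio of volumes tends to $D(k)$. □

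**Corollary 17.** *The worst-case approximation ratio of Greedy is $1/D(k)$, with or without subsequent improving exchanges. It equals $1/2^{k-1}$ if and only if $k\le3$. It always lies between $k^{-k/2}$ and $1/\sqrt{k!}$, and it equals $k^{-k/2}$ if and only if a Hadamard matrix of order $k$ exists.*

**Proof.** The first statement combines Theorems 15 and 16. For $k=1,2,3,4$, the values of $D(k)$ are $1,2,4,16$. Bordering an optimal sign matrix with a copy of its first row, and then with a column that has opposite signs in the two equal rows, shows that $D(k+1)\ge2D(k)$. Thus $D(k)\ge2^k$ for $k\ge4$.

A uniformly random sign matrix has expected squared determinant $k!$, so $D(k)\ge\sqrt{k!}$. The remaining claims are Hadamard's inequality and its equality case [8]. □

### 3.3. Attaining a given volume with unit norm columns

The second optimization problem in [4] asks for as many unit norm columns as possible whose volume is at least a given target. Although Greedy can lose a superexponential factor in volume, it loses only a constant factor here, under the same assumption on the target as in [4].

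**Theorem 18.** *Let $A$ have unit norm columns, let $\alpha>0$, and let $0<\nu\le e^{-\alpha k}$. If some $k$ columns have volume at least $\nu$, then so do the first $\lfloor\alpha k/(2\alpha+1)\rfloor$ columns chosen by Greedy.*

**Proof.** Write $\nu=e^{-\beta k}$ with $\beta\ge\alpha$. Let $w_1,\dots,w_k$ be the given columns, with singular values $\sigma_1\ge\dots\ge\sigma_k$. Since $\sum_i\sigma_i^2=k$ and $\ln z\le z/e$, we have $\prod_{i<j}\sigma_i^2\le e^{k/e}$. Hence $\prod_{i\ge j}\sigma_i^2\ge\nu^2e^{-k/e}$.

Let $j\le k/2$ and put $p=k-j+1\ge k/2$. The Greedy rule, the Eckart–Young theorem and the arithmetic–geometric mean inequality give

$$d_j^2\ge\frac1k\sum_i d(w_i,V_{j-1})^2\ge\frac1k\sum_{i\ge j}\sigma_i^2\ge\frac pk\big(\nu^2e^{-k/e}\big)^{1/p}\ge\tfrac12e^{-4\beta-2/e}\ge e^{-2(2\beta+1)}.$$

For $t\le\alpha k/(2\alpha+1)\le\beta k/(2\beta+1)$, it follows that $\mathrm{Vol}(V_t)\ge e^{-(2\beta+1)t}\ge\nu$. □

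## 4. Discussion

Passing from a global to a local maximum does not by itself make volume maximization tractable, unless all of PLS is tractable. The efficiency of exchange methods comes from their tolerance. On the matrices of Theorem 13, for suitable $\mu$, they need $(1/\log\mu)^{\Omega(1)}$ steps although the dimension is only polylogarithmic in $1/\log\mu$. For Greedy, finding the numerical value of the approximation ratio is now the same problem as Hadamard's maximal determinant problem.

The following questions are not settled here.

- For a fixed $\mu>1$, can a local $\mu$-maximum be found in polylogarithmic parallel time? Theorem 12 gives P-hardness only for tolerances as small as $1+k^{-\epsilon}$.
- Does the exact exchange algorithm take polynomially many steps after a small random perturbation of the matrix? Our hard instances rely on exponentially small differences in volume.
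- Is LOCAL-VOL solvable in polynomial time for rational matrices with two nonzero entries per column? Remark 14 uses the assumption that these entries are ones.

## References

[1] B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008) 97–114.

[2] Block column subset selection: understanding greedy volume pivoting, arXiv:2612.15880, 2026.

[3] P.A. Businger, G.H. Golub, Linear least squares solutions by Householder transformations, Numer. Math. 7 (1965) 269–276.

[4] A. Çivril, M. Magdon-Ismail, On selecting a maximum volume sub-matrix of a matrix and related problems, Theoret. Comput. Sci. 410 (2009) 4801–4811.

[5] A. Çivril, M. Magdon-Ismail, Exponential inapproximability of selecting a maximum volume sub-matrix, Algorithmica 65 (2013) 159–176.

[6] A. Damle, S. Glas, A. Townsend, A. Yu, How to reveal the rank of a matrix?, arXiv:2405.04330, 2024.

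[7] M. Di Summa, F. Eisenbrand, Y. Faenza, C. Moldenhauer, On largest volume simplices and sub-determinants, in: SODA 2015, pp. 315–323.

[8] J. Hadamard, Résolution d'une question relative aux déterminants, Bull. Sci. Math. 17 (1893) 240–246.

[9] S.A. Goreinov, I.V. Oseledets, D.V. Savostyanov, E.E. Tyrtyshnikov, N.L. Zamarashkin, How to find a good submatrix, in: Matrix Methods: Theory, Algorithms and Applications, World Scientific, 2010, pp. 247–256.

[10] M. Gu, S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996) 848–869.

[11] I.C.F. Ipsen, A.K. Saibaba, Many (most?) column subset selection criteria are NP hard for a few columns, arXiv:2511.02740.

[12] I.C.F. Ipsen, A.K. Saibaba, Revisiting column subset selection through the lens of submodularity, arXiv:2607.13823, 2026.

[13] D.S. Johnson, C.H. Papadimitriou, M. Yannakakis, How easy is local search?, J. Comput. System Sci. 37 (1988) 79–100.

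[14] L. Khachiyan, On the complexity of approximating extremal determinants in matrices, J. Complexity 11 (1995) 138–153.

[15] D.E. Knuth, Semi-optimal bases for linear dependencies, Linear and Multilinear Algebra 17 (1985) 1–4.

[16] L. Michel, A. Scott, Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut, arXiv preprint, 2023.

[17] B. Monien, T. Tscheuschner, On the power of nodes of degree four in the local max-cut problem, in: CIAC 2010, pp. 264–275.

[18] A. Nikolov, Randomized rounding for the largest simplex problem, in: STOC 2015, pp. 861–870.

[19] A. Packer, Polynomial-time approximation of largest simplices in V-polytopes, Discrete Appl. Math. 134 (2004) 213–237.

[20] C.-T. Pan, On the existence and computation of rank-revealing LU factorizations, Linear Algebra Appl. 316 (2000) 199–222.

[21] A.A. Schäffer, M. Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comput. 20 (1991) 56–87.

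[22] L.G. Valiant, Completeness classes in algebra, in: STOC 1979, pp. 249–261.
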